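# An $O(T\log T)$ algorithm for lot sizing with a constant capacity and minimum order quantity under monotone costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okhrin and Richter solved the single-item lot sizing problem with a constant capacity, a constant minimum order quantity and constant unit costs in $O(T^3)$ time, where $T$ is the number of periods. We solve it exactly, for integer data, with $O(T\log T)$ arithmetic operations. The bound does not depend on the size of the data or on the ratio of the two production bounds. It also holds for non-increasing set-up costs combined with non-speculative linear production and holding costs. We turn the problem into a shortest path problem on cumulative production levels and show that only $O(T)$ steps of the resulting recursion have to be executed, each in logarithmic time.

**Keywords:** lot sizing; minimum order quantity; constant capacity; non-speculative costs; dynamic programming; data structures

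## 1 Introduction

We study the production of one item over $T$ periods when every lot must lie between a minimum order quantity (MOQ) $L$ and a capacity $U$. Demand is known and must be met without shortages. An MOQ enforces economies of scale where set-up costs are hard to estimate (Anderson and Cheah, 1993). The two bounds interact: a lot may have to be produced well before it is needed, and the optimal cost is neither convex nor monotone in the stock level.

Capacitated lot sizing is NP-hard even without an MOQ (Bitran and Yanasse, 1982). For a constant capacity, Florian and Klein (1971) gave an $O(T^4)$ algorithm, and van Hoesel and Wagelmans (1996) reached $O(T^3)$ for linear holding costs. Chung and Lin (1988) obtained $O(T^2)$ for monotone costs and capacities. Feng et al. (2011) obtained $O(T\log T)$ for a constant-capacity model with non-increasing set-up costs and no MOQ.

With both bounds present, Okhrin and Richter (2010) minimize total inventory in $O(T^3)$ time. For the uncapacitated version they need $O(T^2)$ (Okhrin and Richter, 2011). Later work has mainly widened the model. Hellion et al. (2012) allow concave costs, with a corrected bound of $O(T^6)$, and Park and Klabjan (2015) allow non-increasing MOQs. Further polynomial classes appear in Koca et al. (2014) and Mehiri et al. (2026). For piecewise linear or piecewise concave production costs with $m\ge1$ breakpoints, the known bounds are $T^{m+2}$ up to at most a logarithmic factor (Ou, 2017; Papadopoulos, 2024, 2026a). The closest near-linear result is the $O(T\log T)$ algorithm of Papadopoulos (2026b) for an all-units discount, which also maintains a compressed value function in a search tree. That model can express an MOQ through a prohibitive regular price, but it has neither a capacity nor set-up costs. To our knowledge, $O(T^3)$ has remained the best published bound for the problem of Okhrin and Richter (2010).

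We lower this bound to $O(T\log T)$ for integer data, and we admit non-increasing set-up costs and non-speculative linear costs. Section 2 states the model. Section 3 removes the time index by charging an exact penalty whenever two lots fall due in the same period. Section 4 describes how the marginal costs of the resulting shortest path problem evolve. Section 5 shows how to skip all but $O(T)$ steps of this process and states the main theorem. Section 6 works through an example and Section 7 concludes. The proofs are collected in the Appendix.

## 2 Problem Formulation and Normalization

Let $d_j\ge0$ be the demand of period $j$, and let $X_j$, $Y_j$ and $I_j$ be its production quantity, set-up indicator and final inventory. The problem is

$$
\begin{aligned}
\min\ &\sum_{j=1}^T (s_jY_j+p_jX_j+h_jI_j)\\
&I_j=I_{j-1}+X_j-d_j,\qquad LY_j\le X_j\le UY_j,\\
&Y_j\in\{0,1\},\quad I_j\ge0,\quad I_0=I_T=0,\qquad j=1,\dots,T.
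\end{aligned}\tag{1}
$$

All data are integers and $1\le L\le U$. We assume non-increasing set-up costs and non-speculative unit costs:

$$s_1\ge\dots\ge s_T\ge0,\qquad p_j+h_j\ge p_{j+1}\quad(j<T).\tag{2}$$

The problem of Okhrin and Richter (2010) is the case $s_j=p_j=0$, $h_j=1$. We count additions, subtractions, multiplications, integer divisions, comparisons and memory accesses at unit cost. Their algorithm also uses integer division.

For fixed $Y$, problem (1) is a network flow problem, so a solvable instance has an integral optimal plan. Let $P_j=X_1+\dots+X_j$, let $D=d_1+\dots+d_T$, and put

$$c_j=p_j-p_T+h_j+\dots+h_{T-1}.$$

Then $c_1\ge\dots\ge c_T=0$. Up to a constant, the objective equals

$$\sum_{j=1}^T(s_jY_j+c_jX_j)=\sum_{j=1}^T s_jY_j+\sum_{j<T}(c_j-c_{j+1})P_j,\tag{3}$$

which we call the *cost* of the plan.

We also apply the usual shift of excess demand to earlier periods:

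$$D_T=D,\qquad D_j=\max\{d_1+\dots+d_j,\ D_{j+1}-U\},\quad j=T-1,\dots,0.$$

Since $X_j\le U$, the inventory constraints are equivalent to

$$P_j\ge D_j\quad(0\le j\le T),\qquad P_T=D.\tag{4}$$

The problem is unsolvable if $D_0>0$ and trivial if $D=0$. From now on, $D_0=0$, $D\ge1$ and $0\le D_j-D_{j-1}\le U$.

**Note.** Rational data can be scaled to integers. By integrality, $L=0$ can be replaced by $L=1$. An infinite capacity can be replaced by $\max\{L,D\}$.

## 3 Path Representation and Solvability

A *level* is an integer value of cumulative production. A lot that starts at level $x\in[0,D)$ must be produced no later than its *due period* $\tau(x)$, which is the period $t$ with $D_{t-1}\le x<D_t$. Write $c(x)=c_{\tau(x)}$, and put $c(x)=0$ for $x\ge D$.

We represent a lot by an arc $(x,y)$ with $0\le x<D$ and $L\le y-x\le U$. The arc is *short* if $y<D_{\tau(x)}$. After a short arc the next lot is due in the same period, so some production must be advanced. To price this, let

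$$M=1+\sum_j s_j+c_1D,\qquad f_j=s_j+c_jL\quad(1\le j\le T),\qquad f_0=f_1+M.$$

Every feasible plan costs less than $M$. For $t=\tau(x)$ and $x+L<D_t$, define

$$\sigma(x)=\max\{j:\ 1\le j<t,\ \ x-(t-j)L<D_{j-1}\},\qquad \pi(x)=f_{\sigma(x)}-f_t,\tag{5}$$

where $\max\emptyset=0$. Informally, $\sigma(x)$ is the last idle period before $t$ when $x$ is reached by minimum lots produced as late as possible. The same backward shifting of minimum lots underlies recursion (8) of Okhrin and Richter (2010).

The cost of an arc is

$$w(x,y)=s_t+c_t(y-x)+\begin{cases}\pi(x),&y<D_t,\\0,&y\ge D_t,\end{cases}\qquad t=\tau(x).\tag{6}$$

To keep all distances finite, we let a path start at any level $z\in\{0,\dots,U-1\}$ for an extra cost $Mz$. Let $V(y)$ be the least cost of a path to $y$. A path is *proper* if it starts at $0$ and has no short arc $(x,y)$ with $\sigma(x)=0$. Every other path costs at least $M$.

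A level $x\in[0,D)$ is a *breakpoint* in either of two cases:

- $x=D_j$ for some $j$;
- $D_{t-1}<x<D_t-L$ for some $t$, and $\sigma(x)\ne\sigma(x-1)$.

Let $B$ be the set of breakpoints.

**Lemma 1 (breakpoints).** *The function $\pi$ is non-negative and non-decreasing on each interval $[D_{t-1},D_t-L)$. Moreover, $|B|\le2T$, and $B$ and the step function $\pi$ can be computed in $O(T)$ operations.*

**Lemma 2 (paths and plans).**

*a) If (1) is solvable, then some path to $D$ costs no more than an optimal plan.*

*b) Every proper path to $D$ can be converted into a feasible plan of no greater cost. This takes $O(T)$ operations if we know, for each $j$, the first level of the path that is at least $D_j$ and the number of its arcs that start in $[D_{j-1},D_j)$.*

**Corollary of Lemma 2 (solvability).** *Problem (1) is solvable if and only if $V(D)<M$. In that case every shortest path to $D$ is proper and converts into an optimal plan.*

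If $L=U$, the only path from $0$ is $0,U,2U,\dots$, and it has no short arc. Lemma 2 then solves the problem in $O(T)$ operations. We therefore assume $\Delta=U-L\ge1$.

## 4 Properties of Marginal Costs

We compute $V$ by a sweep whose step $x=0,\dots,D-1$ relaxes the arcs leaving $x$. For $0\le y<x+U$, let $V_x(y)$ be the least cost of a path to $y$ that uses only arcs starting below $x$. Thus $V_x(y)=V(y)$ for $y<x+L$. Put $g(x)=w(x,x+U)$. An arc of length $U$ is never short, so $g$ is non-increasing. This remains true with the conventions $g(-1)=MU$ and $V(-1)=V_0(-1)=-M$.

As in least weight subsequence problems with Monge costs (Hirschberg and Larmore, 1987), each step improves an upper part of the levels it can reach. We record this through differences of $V_x$.

Before step $x$ we hold $U$ *cells*, numbered $x,\dots,x+U-1$. Cell $y$ has a *price* $q(y)$ and possibly an *origin* $o(y)$. Initially every price is $M$ and no cell has an origin. Each level $y$ also has two *rebates* $a(y)$ and $e(y)$, both initially zero. Step $x$, with $t=\tau(x)$, has three parts.

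**(S1)** Renumber cell $x$ as $x+U$, keeping its price and origin. Set the budget
$$A:=a(x)+e(x)+g(x-1)-g(x).$$

**(S2)** For $y=x+U,\ x+U-1,\dots,x+L+1$:

- if $y=D_t$, raise $e(y)$ by $\min\{A,\pi(x)-e(y)\}$ and deduct this amount from $A$;
- lower $q(y)$ by $\min\{A,q(y)-c_t\}$ and deduct this amount from $A$;
- if $A$ is still positive, set $o(y):=x$.

**(S3)** Set $a(x+L):=A$.

The step is *complete* if it ends with $A>0$. "Before step $D$" will mean after the last step.

**Lemma 3 (marginal costs).** *Before each step $x\le D$ the following hold.*

*a) Every cell $y$ satisfies $q(y)\ge c(x)$ and*
$$V_x(y)-V_x(y-1)=q(y)-a(y)-e(y).\tag{7}$$

*b) Let $y\ge1$ be a cell. If $o(y)=v$, then $V_x(y-1)$ is attained by a shortest path to $v$, followed by an arc to the level $z\in[v+L,v+U-1]$ with $z\equiv y-1\pmod U$, followed by zero or more arcs of length $U$. If $y$ has no origin, it is attained by starting at $(y-1)\bmod U$ and using only arcs of length $U$.*

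*c) If an earlier step $v$ was complete, then $V(v+L)=V(v)+w(v,v+L)$.*

We say that a complete step $x$ places a *token* at level $x+L$, and that step $x+L$ picks it up. If that step is complete too, the token *moves* on by $L$. Step $x$ is *active* if $x$ is a breakpoint or holds a token. An inactive step has budget zero and only renumbers a cell.

We list cells from the highest number to the lowest. After an active step $v$, let the tokens be at $x_1<\dots<x_m$. They lie in $(v,v+L]$. With $x_0=v$, the *lane* of token $x_i$ is the list of cells in $(x_{i-1},x_i]$, and the *head* is the list of cells in $(x_m,v+U]$. If step $v$ is complete, then $x_m=v+L$ and the head consists of $\Delta$ cells with origin $v$ and price $c(v)$. The initial state corresponds to $v=-1$ and $m=0$.

Let $x$ be the next active step, or $D$ if there is none. Then $x\le v+U$, because consecutive values $D_j$ differ by at most $U$. Also $x\le x_1$ if $m\ge1$. The passage from $v$ to $x$ therefore consists of two list operations.

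**(R1)** Cut the last $x-v$ cells off the lane of $x_1$, or off the head if $m=0$, and put them in front of the head. The resulting list $S$ holds the cells in $(\max\{x_m,x\},\,x+U]$, so it has more than $\Delta$ cells.

**(R2)** If $x<D$, apply step $x$ to the first $\Delta$ cells of $S$. If the step is complete, these cells form the new head and the rest of $S$ is the lane of the token at $x+L$. Otherwise $S$ is the new head.

In particular, a lane changes between two steps of its own token only when that token is the lowest one and a breakpoint step *shortens* the lane.

An active step is *regular* if it is not a breakpoint and the preceding active step is complete. The *threshold* of a token at $x$ is $\Theta=Q-a(x)$, where $Q$ is the sum of the prices in its lane.

**Lemma 4 (regular steps).** *Let step $x$ be regular, and let its token have a lane of length $\gamma$ and threshold $\Theta$. Append to the lane $\Delta$ cells with origin $x-\gamma$ and price $c(x-\gamma)$, and then delete the first $\Delta$ cells. Let $Q'$ be the price sum of the resulting list. Then*

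$$Q'-\Theta=a(x)-\sum_{\text{deleted cells}}\bigl(q-c(x)\bigr),\tag{8}$$

*and the step is complete if and only if this number is positive. In that case the number equals $a(x+L)$, and the resulting list is the token's new lane. Hence $\gamma$ and $\Theta$ do not change.*

Lemma 4 lets us predict how long a token can be left alone. Consider a token at $x$ with lane prices $q_1,\dots,q_\gamma$ and threshold $\Theta$. Its *alarm* $z$ is defined as follows.

*Type 1.* If $\gamma c(x)>\Theta$, then $z$ is the first of $x,x+L,x+2L,\dots$ with $\gamma c(z)\le\Theta$. If there is none, $z=\infty$.

*Type 2.* If $\gamma c(x)\le\Theta$, then $z=x+L\lfloor(n-1)/\Delta\rfloor$, where $n\le\gamma$ is the least index with

$$\sum_{i=1}^n\Bigl(q_i-c\bigl(x+L\lfloor(i-1)/\Delta\rfloor\bigr)\Bigr)\ge a(x).\tag{9}$$

**Lemma 5 (alarms).** *The alarm is well defined. Suppose that the token reaches a level $x'\le z$ by zero or more complete regular steps, that its lane is not shortened before step $x'$, and that step $x'$ is regular. If $x'<z$, then step $x'$ is complete. If $x'=z$ and the alarm has type 2, then step $x'$ is incomplete.*

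## 5 The Algorithm

Lists of cells must be stored in compressed form. The *tape* with start $v\ge0$ is the sequence of cells $i=0,1,\dots$ in which cell $i$ has origin $v+L\lfloor i/\Delta\rfloor$ and price $c(v+L\lfloor i/\Delta\rfloor)$. A *piece* is a run of identical cells or a finite stretch of a tape. A *string* is a list made of $O(T)$ pieces.

**Lemma 6 (strings).** *After preprocessing in $O(T\log T)$ operations, each of the following takes $O(\log T)$ operations:*

*a) creating a piece, concatenating two strings, splitting a string at a given cell, and reading a cell or the price sum of a string;*

*b) finding the least $n$ with $\sum_{i\le n}(q_i-r_i)\ge A$, or reporting that there is none. Here $A>0$, and $q_i$ and $r_i$ are the prices of two strings of equal length that satisfy $q_i\ge\mu\ge r_i$ for all $i$ and a given $\mu$.*

For each token we keep an alarm and a *record* of its level, lane and rebate $a$ at the last update. Suppose that a token recorded at $x$, with lane length $\gamma$, has since made $k$ complete regular steps. By Lemma 4 we can *update* its record in three operations: append the first $k\Delta$ cells of the tape with start $x-\gamma$, delete the first $k\Delta$ cells of the result, and recover the rebate from the unchanged threshold.

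Before step $x$ all tokens lie in $[x,x+L-1]$, so the present level of a token is determined by its residue modulo $L$. We keep the records in a balanced search tree ordered by residue and the alarms in a priority queue. Processing only the moments at which a prediction expires is the principle of kinetic data structures (Basch et al., 1999).

**Step 1:** Compute $D_j$, $B$ and $\pi$, and do the preprocessing of Lemma 6. Set $v:=-1$. Let the head be $U$ cells with price $M$ and no origin.

**Step 2:** Let $x$ be the smallest among the unprocessed breakpoints, the alarms and $D$.

**Step 3:** If there are tokens, find the lowest and highest present levels $x_1$ and $x_m$, and update the record of $x_1$. If $x_m-L>v$, set $v:=x_m-L$ and let the head be $\Delta$ cells with origin $v$ and price $c(v)$.

**Step 4:** Perform (R1) and save $o(x+1)$. If $x=D$, go to Step 7.

**Step 5:** Perform (R2). Delete the record and alarm of the token at $x$, if any. If the step is complete, create the record of the token at $x+L$ and compute its alarm.

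**Step 6:** If $x\in B$ or the step is incomplete, *reset* the alarm of the lowest token, if any, to that token's present level. Set $v:=x$ and return to Step 2.

**Step 7:** Trace a shortest path to $D$ from the saved origins and convert it by Lemma 2b. If this does not produce a feasible plan, report that (1) is unsolvable.

We call a step of the sweep *executed* if it is carried out in Step 5, and *skipped* otherwise.

**Lemma 7 (skipped steps).** *Every skipped active step is regular and complete, and the algorithm reproduces the states of the sweep. At most $16T$ steps are executed.*

**Theorem 1 (running time).** *Let problem (1) have integer data, constant bounds $1\le L\le U$ and costs satisfying (2). Then $O(T\log T)$ operations on integers of polynomial length suffice to find an optimal plan or to establish that the problem is unsolvable. The algorithm is deterministic, and the number of operations is bounded independently of the demands, the costs, $L$ and $U$.*

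## 6 Numerical Example

We take the instance from Table 1 of Okhrin and Richter (2010), with $L=7$, $U=10$ and $d=(2,2,1,0,13,1,10,23)$. Here $c_j=8-j$, $M=365$ and

$$(D_1,\dots,D_8)=(2,4,5,12,22,32,42,52).$$

The penalty $\pi$ equals $14$ on $[12,15)$, $21$ on $[22,25)$, $35$ on $[32,35)$, $42$ on $[42,44)$ and $49$ at $44$. Hence $B=\{0,2,4,5,12,22,32,42,44\}$. Table 1 lists the active steps. In an instance this small, none of them is skipped.

**Table 1: Active steps of the sweep**

| Step $x$ | Budget | Cells given origin $x$ | Other changes |
|---|---|---|---|
| 0 | $10M-70$ | 10, 9, 8 | $a(7)=7M-49$ |
| 2, 4, 5 | 10 each | none | $q(x+10)=M-10$ |
| 7 | $7M-49$ | 17, 16, 15 | $a(14)=4M-27$ |
| 12 | 10 | none | $e(22)=10$ |
| 14 | $4M-27$ | 24, 23, 22 | $e(22)=14$, $a(21)=M-2$ |
| 21 | $M-2$ | 31 | $q(30)=6$ |
| 22 | 24 | 32, 31 | $e(32)=21$, $q(30)=5$ |
| 32 | 31 | none | $e(42)=31$ |
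| 42 | 41 | none | $e(52)=41$ |
| 44 | 0 | none | none |

At the end, cell 53 is the former cell 23 and has origin 14. Lemma 3 gives the path $0,7,14,22,32,42,52$. The corresponding plan is $X=(7,0,0,7,8,10,10,10)$, with total inventory 49.

## 7 Conclusions

Lot sizing with a constant capacity and a constant minimum order quantity can be solved in $O(T\log T)$ operations when the data are integers, the set-up costs are non-increasing and the linear costs are non-speculative. This replaces the cubic bound of Okhrin and Richter and covers a wider class of costs. The result is a worst-case bound, and we report no computational experiments. We do not know whether the logarithmic factor is necessary, or whether a near-linear bound holds for arbitrary set-up costs.

## Appendix

**Proof of Lemma 1.** The function $\sigma$ is non-increasing on $[D_{t-1},D_t-L)$, and $f_0\ge\dots\ge f_T$. This gives the first claim.

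Put $E_i=D_i-iL$ and $\xi=x-(t-1)L$. As $x$ runs through $[D_{t-1},D_t-L)$, the value $\xi$ runs through $[E_{t-1},E_t)$. By (5), $\sigma(x)-1$ is the largest $i\in\{0,\dots,t-1\}$ with $E_i>\xi$, or $-1$ if there is none.

Keep on a stack the indices $i\le t-1$ such that $E_i>E_k$ for all $i<k\le t-1$. The required index is the topmost entry with $E_i>\xi$. It changes only when $\xi$ reaches the value of an entry. Such an entry has $E_i<E_t$, so it is popped before $t$ is pushed. Each index is popped at most once. Hence $\sigma$ changes at most $T$ times within these intervals, and all its values are found while popping. The levels $D_j<D$ add at most $T$ breakpoints. $\square$

**Proof of Lemma 2.** a) Among the integral optimal plans, choose one that minimizes $\sum_jP_j$. Let its $k$-th lot run from level $x_k$ to $x_{k+1}$ and be produced in period $t_k$. Then $t_k\le\tau(x_k)$, and the lots form a path from $0$ to $D$.

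Call a pair $(k,j)$ *early* if $t_k\le j<\tau(x_k)$. Every lot has size at least $L$. The cost of the plan therefore exceeds the cost of the path without penalties by at least

$$\sum_{(k,j)\text{ early}}(f_j-f_{j+1}).\tag{10}$$

We show that (10) covers the penalties.

Let lot $k$ be short, and write $x=x_k$, $t=\tau(x)$ and $\sigma=\sigma(x)$. For $\sigma\le j\le t-1$ put

$$k(j)=k-(t-1-j),\qquad \xi_j=x-(t-1-j)L.$$

We have $\xi_j\ge D_j$. For $j=t-1$ this follows from the definition of $\tau$, and for smaller $j$ from the maximality in (5).

We claim that lot $k(j)$ exists, starts at $\xi_j$, and is produced no later than period $j$. Since $x_{k+1}<D_t$, lot $k+1$ exists and is produced by period $t$. This proves the claim for $j=t-1$.

Now let $j\ge\sigma$ and assume the claim for $j+1,\dots,t-1$. Lot $k(j+1)$ starts at $\xi_j+L>0$. So lot $k(j)$ exists, and it is produced by period $j$. Suppose that its size exceeds $L$. Following the exchange argument of Okhrin and Richter (2010, Lemma 2), move one unit from it to lot $k$, whose size is below $U$ because it is short. This lowers $P_u$ by one for $t_{k(j)}\le u<t_k$. For such a $u$, the first lot after period $u$ is $k(i)$ for some $j<i\le t-1$. Then $u\le i-1$, and before the move

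$$P_u=\xi_i>\xi_{i-1}\ge D_{i-1}\ge D_u.$$

The new plan is thus feasible, and by (3) it costs no more. This contradicts the choice of the plan. So lot $k(j)$ has size $L$, and the claim follows.

No lot is produced by period $0$, so $\sigma\ge1$. The pairs $(k(j),j)$ with $\sigma\le j<t$ are early, and they contribute $f_\sigma-f_t=\pi(x)$ to (10).

It remains to check that no pair is used twice. Suppose that short lots $k<k'$, with due periods $t$ and $t'$, share a pair with second entry $j$. Then $k-t=k'-t'$, so $j<t\le t'-1$ and $k+1=k'(t)$. The claim for $k'$ gives $x_{k+1}\ge D_t$. This is impossible, because lot $k$ is short.

b) A *relaxed plan* satisfies (4) and $LY_j\le X_j\le UY_j$ with $Y_j\in\{0,1,2\}$. Call period $j$ *idle*, *single* or *double* according to the value of $Y_j$. A *block* is a maximal run of non-idle periods. If a block starts in period $\iota+1$ and its last double period is $t$, it bears the *surcharge* $f_\iota-f_t\ge0$. A block without a double period bears none. The *value* of a relaxed plan is its cost (3) plus its surcharges.

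Given a proper path, let $P_j$ be its first level that is at least $D_j$. Let $Y_j$ be the smaller of $2$ and the number of arcs starting in $[D_{j-1},D_j)$. These arcs have total length $X_j=P_j-P_{j-1}$. Since $D_j\le P_j<D_j+U$, we have $X_j<2U$. So this is a relaxed plan.

If $t$ is double, the arc leaving $x=P_{t-1}$ is short, and $\sigma=\sigma(x)\ge1$. One of the periods $\sigma,\dots,t-1$ is idle, since otherwise

$$P_{\sigma-1}\le x-(t-\sigma)L<D_{\sigma-1}.$$

Hence the block of $t$ has $\iota\ge\sigma$, and $f_\iota-f_t\le\pi(x)$. The value of the relaxed plan is therefore at most the cost of the path.

We remove the double periods from left to right without raising the value. Let $t$ be the first double period. We maintain two properties: some period before $t$ is idle, and $P_j\le D_j+U$ for all $j\ge t$. Let $\iota$ be the last idle period before $t$. Let $t'$ be the first period after $t$ that is not single, or $T+1$ if there is none. With $r^+=\max\{r,0\}$, put

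$$\varepsilon_j=X_t+\dots+X_j-(j-t+1)U\quad(t\le j<t'),\qquad \delta=\varepsilon_{t'-1}^+.$$

The sequence $\varepsilon_j$ is non-increasing. To *cap* the plan, replace $P_j$, for $t\le j<t'$, by

$$P_j-\varepsilon_j^+=\min\{P_j,\ P_{t-1}+(j-t+1)U\}.$$

Capping preserves $P_j\ge D_j$, because the increments of $D_j$ are at most $U$. It turns $X_t$ into $\min\{X_t,U\}$. It keeps $X_{t+1},\dots,X_{t'-1}$ in $[L,U]$, because both sequences in the minimum have their increments in that range. It lowers each of $P_t,\dots,P_{t'-1}$ by at least $\delta$ and moves $\delta$ units to period $t'$. If $t'=T+1$, then $\delta=0$, since $P_T=D_T$ cannot fall.

*Case 1: $\delta=0$ or $t'$ is double.* Cap and set $Y_t=1$. If $t'$ is double, its new quantity is at most $D_{t'}+U-D_{t'-1}\le2U$. The cost does not rise, and the surcharge stays the same or disappears.

*Case 2: $t'$ is idle and $\delta\ge L$.* Here $\delta\le P_{t'-1}-D_{t'-1}\le U$. Cap and set $Y_t=Y_{t'}=1$. The cost falls by at least

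$$s_t-s_{t'}+\delta(c_t-c_{t'})\ge f_t-f_{t'}.$$

The block merges with the one starting in $t'+1$, if there is one. If that block has a last double period $t''$, the surcharges $(f_\iota-f_t)+(f_{t'}-f_{t''})$ become $f_\iota-f_{t''}$, a rise of $f_t-f_{t'}$. Otherwise the surcharge disappears. In both situations the value does not rise.

*Case 3: $t'$ is idle and $0<\delta<L$.* Move $L$ units from period $t$ to period $\iota$ and set $Y_\iota=Y_t=1$. We still have $X_t\ge L$. Every $\varepsilon_j$ falls by $L$, so now $\delta=0$. Then cap. The cost rises by at most $f_\iota-f_t$, and a surcharge of this size disappears.

No case raises any $P_j$ with $j\ge t$. Period $\iota$ stays idle in Cases 1 and 2, and period $t'$ stays idle in Case 3. So both properties persist, and the process ends with a feasible plan. A round works on the quantities $X_j$ in $O(t'-t)$ operations, and the next double period is at least $t'$. As $\iota$ can be maintained during the scan, the total is $O(T)$. $\square$

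**Proof of Lemma 3.** The claims hold for $x=0$, since $V_0(y)=My$ and $M\ge c_1$. Assume them before step $x<D$, and let $t=\tau(x)$.

We first determine the rebates at the levels $y\in(x+L,x+U]$. We have $a(y)=0$, because $a(y)$ is set only in step $y-L$. An earlier step $v$ can have raised $e(y)$ only if $y=D_{\tau(v)}$. Then $v<x<y$ forces $\tau(v)=t$. Hence $e(y)=0$ unless $y=D_t$, and in that case $e(y)\le\pi(x)$ by Lemma 1.

Next, $V_x(x+U-1)=V(x-1)+g(x-1)$. For $x\ge1$, only one available arc enters this level. For $x=0$, the equation holds by our conventions. It follows that the renumbering in (S1) preserves b).

Extend $V_x$ by the auxiliary value $V_x(x+U)=V_x(x+U-1)+q(x)$. Then (7) also holds for the renumbered cell. Put

$$G(y)=V_x(y)-V(x)-w(x,y),\qquad x+L\le y\le x+U.$$

Applying (7) at $x$ gives

$$G(x+U)=a(x)+e(x)+g(x-1)-g(x)\ge0,$$

which is the initial budget. Consequently $V_{x+1}(y)=V_x(y)-G(y)^+$ on $[x+L,x+U]$, and the values at lower levels do not change. For $x+L<y\le x+U$, equations (6) and (7) give

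$$G(y)-G(y-1)=\bigl(q(y)-c_t\bigr)+\begin{cases}\pi(x)-e(y),&y=D_t,\\0,&y\ne D_t.\end{cases}$$

Both terms are non-negative, and they are the amounts that (S2) tries to pay at cell $y$. So the loop reaches cell $y$ with $A=G(y)^+$ and leaves it with $A=G(y-1)^+$. It lowers the right side of (7) by $G(y)^+-G(y-1)^+$, as required. At $y=x+L$ the required decrease is $G(x+L)^+$, and (S3) supplies it. No price falls below $c_t\ge c(x+1)$. This proves a).

Cell $y$ receives origin $x$ exactly when $G(y-1)>0$, that is, when the arc $(x,y-1)$ strictly improves level $y-1$. Otherwise the old path still attains the value. This proves b). If the step is complete, then $G(x+L)>0$. No later arc enters $x+L$, which proves c). $\square$

**Proof of Lemma 4.** The token is the lowest one, so the preceding active step is $v=x-\gamma$. That step is complete. Hence $S$ is the lane followed by $\Delta$ cells with origin $v$ and price $c(v)$.

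There is no breakpoint in $(v,x]$. So $v$ and $x$ have the same due period $t$, we have $c(v)=c(x)$, and the budget is $a(x)$. If $x+L<D_t$, then $\pi(v)=\pi(x)$, and step $v$ has already raised $e(D_t)$ to this value. Step $x$ therefore pays only for lowering prices.

Let $Q$ be the price sum of the old lane. The first $\Delta$ cells of $S$ have price sum $Q+\Delta c(x)-Q'$. Lowering them all to $c(x)$ costs $Q-Q'$, and $a(x)-(Q-Q')=Q'-\Theta$. The remaining claims follow from (S3) and (R2). $\square$

**Proof of Lemma 5.** By Lemma 4, $\gamma$ and $\Theta$ are unchanged when the token reaches $x'$.

For type 1, all prices before step $x'$ are at least $c(x')$. If $x'<z$, then $Q'\ge\gamma c(x')>\Theta$, so the step is complete.

For type 2, the terms in (9) are non-negative. For $n=\gamma$ their sum is at least $Q-\gamma c(x)\ge Q-\Theta=a(x)$, so $n$ exists. By Lemma 4, cell $i$ of the original lane is paid for in step $x+L\lfloor(i-1)/\Delta\rfloor$, and its charge is the $i$-th term of (9). The steps below $z$ involve only cells $i<n$, whose charges total less than $a(x)$. Up to and including step $z$, the charges total at least $a(x)$, since any further charges are non-negative. Both claims follow. $\square$

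**Proof of Lemma 6.** Every tape is a suffix of a tape with start $\rho\in\{0,\dots,L-1\}$. On the latter, exactly $\Delta N_t(\rho)$ cells have an origin below $D_t$, where

$$N_t(\rho)=\lfloor D_t/L\rfloor+\begin{cases}1,&\rho<D_t\bmod L,\\0,&\text{otherwise.}\end{cases}$$

Represent this tape by a balanced binary tree. Leaf $t\le T$ stands for $\Delta(N_t-N_{t-1})$ cells of price $c_t$, and a last, unbounded leaf has price zero. Each inner node stores the number of cells and the price sum of its left subtree.

As $\rho$ grows, each $N_t$ changes at most once, and a change affects at most two leaves. Sort the changes and apply them by copying the affected root-to-leaf paths, as in persistent data structures (Driscoll et al., 1989). This builds all versions of the tree in $O(T\log T)$ operations. The version for a given $\rho$, and any prefix sum of its tape, are then found in $O(\log T)$ operations.

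a) Store the pieces of a string in the leaves of a 2–3 tree, with the cell count and price sum of each subtree. Such trees can be split and concatenated in logarithmic time (Aho et al., 1974). Creating or cutting a piece needs $O(1)$ prefix sums of a tape.

b) First check from the price sums that the answer $n^*$ exists. The functions

$$\Phi(n)=\sum_{i\le n}(q_i-\mu),\qquad \Psi(n)=\sum_{i\le n}(\mu-r_i)$$

are non-decreasing, and $n^*$ is the least $n$ with $\Phi(n)+\Psi(n)\ge A$. We descend both strings simultaneously, a prune-and-search device known from computational geometry (see Kirkpatrick and Snoeyink, 1995).

In each string we keep a current node whose cells include position $n^*$. A node with three children is treated as two binary nodes. On reaching a tape piece, we compute once the price sum of the tape before the piece and continue at the root of the tape's tree. There, if a node's dividing position is not strictly inside the piece, we go directly to the child that meets the piece. Each descent has $O(\log T)$ moves and ends in a stretch of constant price. At each node, the dividing position and the function value there are obtained in $O(1)$ operations.

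Suppose that neither descent has ended, and let the dividing positions be $i$ and $j$.

- If $\Phi(i)+\Psi(j)<A$, then $n^*>\min\{i,j\}$. A string with the smaller position moves to its right child.
- Otherwise $n^*\le\max\{i,j\}$. A string with the larger position moves to its left child.

Once one descent has ended, its function is affine on a known interval containing $n^*$. A dividing position of the other string either lies outside this interval, which decides the move, or lies inside it, where $\Phi+\Psi$ can be evaluated in $O(1)$ operations. When both descents have ended, one integer division gives $n^*$. $\square$

**Proof of Lemma 7.** We use induction over the active steps. Let $x'$ be a skipped active step. It is not a breakpoint, so it holds the lowest token.

If the preceding active step had been incomplete, it would have been executed by the induction hypothesis. Step 6 would then have reset this token's alarm to $x'$. So step $x'$ is regular.

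The token's alarm has not been reset since it was last computed, because a reset forces the token's next step to be executed. In particular, its lane has not been shortened, since every shortening is followed by a reset in Step 6. Its steps since that computation were skipped, so they were regular and complete. Finally, $x'$ lies below the alarm. By Lemma 5, step $x'$ is complete.

It follows that tokens appear and disappear only in executed steps, and that all record updates are valid. Now consider Step 3. If the last active step before $x$ was skipped, then it was complete, it equals $x_m-L$, and it exceeds the stored $v$. Otherwise it equals the stored $v$, and $x_m-L\le v$ whenever tokens exist. In both situations Step 3 ends with the correct $v$ and the correct head. So (R1) and (R2) reproduce the sweep.

To count the executed steps, we divide them into three classes.

1. *Breakpoints and incomplete steps.* The number of tokens rises only at breakpoints, and by at most one. Every incomplete active step outside $B$ lowers it by one. This class therefore has at most $2|B|$ steps.
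2. *Other steps whose token has a reset alarm.* Each step of the first class resets at most one alarm, so there are at most $2|B|$ of these.
3. *All remaining steps.* Such a step is complete, and it is regular by the argument above. It occurs at an alarm that was not reset, so by Lemma 5 this alarm has type 1. The step preserves $\gamma$ and $\Theta$, and $c$ is non-increasing, so the token's next alarm has type 2. Alarms of type 1 are thus computed only in the first two classes. Hence this class has at most $4|B|$ steps.

The total is at most $8|B|\le16T$. $\square$

**Proof of Theorem 1.** The cases $D_0>0$, $D=0$ and $L=U$ were settled in Sections 2 and 3. Otherwise we run the algorithm. Step 1 takes $O(T\log T)$ operations by Lemmas 1 and 6.

Each pass through Steps 2–6 uses $O(1)$ operations on strings, search trees and the priority queue. Three points need checking.

- *Saving $o(x+1)$.* After (R1), cell $x+1$ is the last cell of the lane of the lowest token above $x$, or of $S$ if there is no such token. Reading it needs at most one more record update.
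- *Performing (R2).* The values $\tau(x)$ and $\pi(x)$ are found by binary search, and the rebates $e$ are stored with the levels $D_j$. The payment to $e(D_t)$, if present, divides the first $\Delta$ cells of $S$ into at most two stretches. For each stretch reached with $A>0$, apply Lemma 6b with $r_i=\mu=c_t$. If it returns $n$, replace the first $n-1$ cells by a run with price $c_t$ and origin $x$, and spend the rest of the budget on cell $n$. Otherwise replace the whole stretch by such a run and reduce $A$ accordingly.
- *Computing the alarm.* Type 1 needs a binary search in $c_1,\dots,c_T$ and a rounding to the token's residue. Type 2 is Lemma 6b, applied to the lane and to the tape that starts at the token's level. Here $\mu$ is the value of $c$ at that level.

Each pass creates $O(1)$ pieces, and by Lemma 7 there are $O(T)$ passes. So all strings have $O(T)$ pieces, and the passes take $O(T\log T)$ operations in total.

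In Step 7 we start with $b=D$ and use the saved origin $o(b+1)$. If there is none, Lemma 3b gives the whole shortest path to $b$. Otherwise it gives the part from $v=o(b+1)<b$ to $b$, and step $v$ is active. An active level outside $B$ holds a token, so the step $L$ below it is complete and hence active. By Lemma 3c, the path continues backwards from $v$ in arcs of length $L$ to the largest breakpoint $b'\le v$ with $b'\equiv v\pmod L$. We find $b'$ by binary search in $B$, sorted by residue and value, and repeat with $b=b'$. Its origin was saved, because every breakpoint step is executed.

There are at most $|B|+1$ rounds. They describe a shortest path to $D$ by $O(T)$ arithmetic progressions. Merging these with $D_0,\dots,D_T$ gives the input of Lemma 2b in $O(T)$ operations.

If (1) is solvable, the Corollary of Lemma 2 shows that the conversion succeeds and returns an optimal plan. If (1) is unsolvable, no feasible plan can result, and this is detected in $O(T)$ operations.

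Finally, all prices lie in $[0,M]$. The penalties, the values $V_x(y)$ and the cell counts are bounded by a polynomial in $M$, $D$ and $U$, and by (7) so are the rebates. All integers therefore have polynomial length. $\square$
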